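\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{font=\textnormal}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bl}{{\boldsymbol l}}
\newcommand{\bj}{{\boldsymbol j}}
\newcommand{\bn}{{\boldsymbol n}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bth}{{\boldsymbol\theta}}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\let\Im\relax\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
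\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{On the limits of Bernstein-type non-negativity criteria for SDDEs and CARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen and Rohde showed that a stable stochastic delay differential equation (SDDE) driven by a subordinator has a non-negative solution if its delay measure is non-negative away from the origin. We measure the cost of such a condition, in the univariate case, by the worst-case uniform error on bounded sets of lags when the autocorrelation function of a non-negative invertible CARMA process of arbitrary order is approximated using processes that meet the condition. This error is exactly $1/2$. It remains $1/2$ if one admits every sufficient condition that involves only the atom at the origin and the negative part of the delay measure, Ball's condition in all orders, and convolutions of a bounded number of the resulting kernels. With arbitrarily many convolution factors the error drops to an explicit constant $0.1433\ldots$, and no criterion that certifies only infinitely divisible kernels does better.
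\end{abstract}

\section{Introduction}
A standard stationary model for volatility and other non-negative quantities is the moving average
\begin{equation}\label{MA}
X_t=\int_{-\infty}^t g(t-s)\,\dd L_s,\qquad t\in\R,
\end{equation}
where $(L_t)_{t\in\R}$ is a subordinator and $g\geq0$. An exponential $g$ gives the Ornstein--Uhlenbeck model of \cite{BNS}. For richer autocorrelation functions one turns to continuous-time ARMA (CARMA) processes, where $g$ has a rational Laplace transform, or to stochastic delay differential equations (SDDEs)
\begin{equation}\label{SDDE}
\dd X_t=-\lambda X_t\,\dd t+\int_{(0,\infty)}X_{t-s}\,\eta(\dd s)\,\dd t+\dd L_t,\qquad t\in\R,
\end{equation}
with a signed measure $\eta$. In both cases $g$ is specified through its transform, so its sign is not visible and one has to rely on sufficient conditions for non-negativity.

Several such conditions are available. That of Ball \cite{Ball}, brought to CARMA processes by Tsai and Chan \cite{TC}, asks for real zeroes and poles in a majorization order. Nielsen and Rohde \cite[Theorem~2.7]{NR} proved that
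\begin{equation}\label{NRcond}
\eta\geq0
\end{equation}
suffices in \eqref{SDDE}, because the transform of $g$ is then the reciprocal of a Bernstein function. The non-oscillation theory of deterministic delay equations allows $\eta$ to have a small negative part \cite{BB,SM}. More recently, Taghavian, Drummond and Johansson \cite{TDJ} went beyond Ball's condition by characterizing the logarithmically completely monotone rational functions; conditions for cone-valued processes are given in \cite{BK}. It is known that \eqref{NRcond} and logarithmic complete monotonicity are not necessary (\cite[Example~3.3]{NR} and \cite[Proposition~7]{TDJ}). However, a process which is missed by a criterion could still have almost the same autocorrelations as a certified process of higher order, in which case little would be lost. We know of no earlier quantitative result on this question.

In this paper we compute the worst-case loss, denoted by $\Delta$ and defined in \eqref{Delta}. Section~\ref{secSDDE} shows that $\Delta=1/2$ for \eqref{NRcond}. This is the error obtained by ignoring the target and using an autocorrelation function which stays near $1/2$. The value does not change when \eqref{NRcond} is weakened to any sufficient condition on $\lambda$ and the negative part of $\eta$, when Ball's condition is added, or when boundedly many certified kernels are convolved. Section~\ref{secID} shows that arbitrarily long convolutions bring $\Delta$ down to $0.1433\ldots$, and that even the class of all infinitely divisible kernels, which includes those of \cite{TDJ}, gives no further gain.

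The proofs are collected in Section~\ref{secProofs}. Both lower bounds rest on Ginibre's correlation inequality \cite{Ginibre}, applied to the spectral density. Closely related inequalities for Gaussian sums on lattices and heat kernels on finite abelian groups are due to Regev and Stephens-Davidowitz \cite{RS} and Price \cite{Price}. We first fix some notation.

\paragraph*{Preliminaries}
Set $\C_+\coloneqq\{z\in\C:\Re(z)\geq0\}$ and write $\hat\mu(z)=\int_{[0,\infty)}e^{-zt}\,\mu(\dd t)$ for the Laplace transform of a measure or function. A \emph{kernel} is a non-zero, non-negative function $g\in L^1\cap L^2$ on $[0,\infty)$. If $L_1$ has finite non-zero variance, the autocorrelation function of \eqref{MA} is
\begin{equation*}
\rho_g(t)\coloneqq\frac{\int_0^\infty g(s)g(s+|t|)\,\dd s}{\int_0^\infty g(s)^2\,\dd s}=\int_\R\cos(ty)\,\sigma_g(\dd y)\in[0,1],
\end{equation*}
where $\sigma_g$ is the probability measure with density proportional to $|\hat g(iy)|^2$.

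The delay measure of \eqref{SDDE} is $\phi=-\lambda\delta_0+\eta$. As in \cite{NR}, $|\eta|$ is finite with finite second moment, and we write $\eta=\eta_+-\eta_-$ for the Jordan decomposition. We call $\phi$ \emph{stable} if $h_\phi(z)\coloneqq z+\lambda-\hat\eta(z)$ has no zeroes in $\C_+$. Then $h_\phi(0)>0$, and the stationary solution is \eqref{MA} with $g=g_\phi$, where $\hat g_\phi=1/h_\phi$ \cite{BNPR}. If $g_\phi\geq0$, then $g_\phi$ is a kernel and
\begin{equation}\label{hlower}
|h_\phi(z)|\geq h_\phi(0),\qquad z\in\C_+.
\end{equation}

Let $\mathcal N$ be the set of kernels of non-negative, causal and invertible CARMA($p,p-1$) processes, $p\in\N$. Thus a kernel $g$ is in $\mathcal N$ if $\hat g$ is rational, has neither zeroes nor poles in $\C_+$, and $z\hat g(z)\to1$ as $z\to\infty$. Each $g\in\mathcal N$ equals $g_\phi$ for a stable $\phi$ \cite[Example~2.3]{NR}, and $\mathcal C\subseteq\mathcal N$ denotes the subclass satisfying \eqref{NRcond}. For a class $\mathcal K$ of kernels put
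\begin{equation}\label{Delta}
\Delta(\mathcal K)\coloneqq\sup_{g_0\in\mathcal N}\ \sup_{T>0}\ \inf_{g\in\mathcal K}\ \max_{|t|\leq T}|\rho_g(t)-\rho_{g_0}(t)|.
\end{equation}
Enlarging $\mathcal K$ can only decrease $\Delta(\mathcal K)$. Lower bounds on $\Delta(\mathcal K)$ apply all the more to uniform approximation on $\R$.

A \emph{Bernstein function} is a function $\psi(z)=\kappa+bz+\int_0^\infty(1-e^{-zt})\,\nu(\dd t)$ on $\C_+$ with $\kappa,b\geq0$, $\nu\geq0$ and $\int(1\wedge t)\,\nu(\dd t)<\infty$. We use the following facts \cite[Chapters~3 and~5]{SSV}. The root $\sqrt\psi$ is a Bernstein function, and $e^{-\psi}$ is the Laplace transform of a sub-probability measure. If $\psi(0)>0$, then $\psi(0)/\psi$ is the Laplace transform of an infinitely divisible law.

Finally, a \emph{Ball function} is a function $B(z)=\prod_{j=1}^q(z+b_j)/\prod_{j=1}^p(z+a_j)$, with $p,q\geq0$ and $a_j,b_j>0$, such that
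\begin{equation}\label{Mdef}
M(s)\coloneqq\sum_{j=1}^p(s-a_j)_+-\sum_{j=1}^q(s-b_j)_+\geq0,\qquad s>0.
\end{equation}
Products of Ball functions are Ball functions. Ball's condition says that $q\leq p$ and $\sum_{j\leq k}a_j\leq\sum_{j\leq k}b_j$ for $k\leq q$, both sequences being in increasing order. It implies \eqref{Mdef}, as one sees by taking $k=\#\{j:b_j<s\}$.

\section{Stochastic delay differential equations and the bound one half}\label{secSDDE}
The natural way to improve \eqref{NRcond} is to allow some negative feedback. Call a set of pairs $(\lambda,\eta_-)$ a \emph{one-sided criterion} if $g_\phi\geq0$ for every stable $\phi$ whose pair lies in the set; such a $\phi$ is said to be \emph{covered} by the criterion. Condition \eqref{NRcond} is the one-sided criterion $\eta_-=0$. The largest one is the real root condition of non-oscillation theory. This is in essence classical (compare \cite{BB,SM}), and we include a proof because we need the factorization, also for unbounded delays.

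\begin{proposition}\label{oneSided}
A stable $\phi$ is covered by some one-sided criterion if and only if
\begin{equation}\label{realRoot}
\lambda+\int_{(0,\infty)}e^{at}\,\eta_-(\dd t)=a\qquad\text{for some }a>0.
\end{equation}
In this case $h_\phi$ is a product of three Bernstein functions which are positive at $0$.
\end{proposition}

\begin{example}[Discrete negative feedback]
Let $\lambda\geq0$ and $\eta_-=\xi\delta_\tau$ with $\xi,\tau>0$. Then \eqref{realRoot} is the familiar inequality $\xi\tau e^{\lambda\tau}\leq1/e$, so it is strictly weaker than \eqref{NRcond}.
\end{example}

This leads to the following classes. For $m\in\N$, let $\mathcal B_m$ consist of the kernels $g$ for which there are a Ball function $B$ and Bernstein functions $\psi_1,\dots,\psi_m$, all positive at $0$, such that
\begin{equation}\label{Bm}
\frac1m\leq\biggl|\frac{\hat g(iy)\psi_1(iy)\cdots\psi_m(iy)}{B(iy)}\biggr|\leq m,\qquad y\in\R.
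\end{equation}
The order of $B$ is not restricted, and neither are the measures which define the $\psi_j$. Note that $\mathcal C\subseteq\mathcal B_1\subseteq\mathcal B_2\subseteq\cdots$.

\begin{theorem}\label{thmHalf}
For every $m\in\N$ it holds that $\Delta(\mathcal B_m)=\Delta(\mathcal C)=1/2$. The same value is obtained with the CARMA($2,1$) kernels in $\mathcal C$ alone.
\end{theorem}

\begin{corollary}\label{corHalf}
Fix $m\in\N$, and let $\mathcal K$ consist of all convolutions of at most $m$ kernels, each of which is of one of the following types:
\begin{enumerate}[(i)]
\item\label{typeA} $g_\phi$ for a stable $\phi$ covered by a one-sided criterion;
\item\label{typeB} a CARMA kernel of any order satisfying Ball's condition;
\item\label{typeC} $g_\phi$ for a stable $\phi$ with $g_\phi\geq0$ and $\eta_-((0,\infty))\leq mh_\phi(0)$.
\end{enumerate}
Then $\Delta(\mathcal K)=1/2$.
\end{corollary}

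Part~\ref{typeC} shows that even a necessary and sufficient criterion would not help, as long as the negative feedback is at most a fixed multiple of $h_\phi(0)$. The reason behind these results is the next inequality, in which $n$ does not depend on the kernel.

\begin{theorem}\label{thmRamsey}
For all $m,k\in\N$ and $\delta>0$ there is an $n\geq2$ such that
\begin{equation*}
\max_{i\neq j}\rho_g\bigl(k(t_i-t_j)\bigr)\geq\min_i\rho_g(t_i)-\delta
\end{equation*}
for all $g\in\mathcal B_m$ and $t_1,\dots,t_n\in\R$.
\end{theorem}

In contrast, Lemma~\ref{targets} provides members of $\mathcal N$ for which the minimum is close to $1$ and the maximum close to $0$, with $k$ fixed and $n$ arbitrarily large.

\section{Infinitely divisible kernels and CARMA processes}\label{secID}
We now remove the bound on the number of factors. Let $\mathcal C^*$ be the class of all finite convolutions of members of $\mathcal C$; these are non-negative CARMA kernels. Let $\mathcal I$ be the class of kernels which are multiples of infinitely divisible probability densities or, equivalently, have logarithmically completely monotone Laplace transforms. This class is closed under convolution and contains $\mathcal C^*$.

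Let $K=1.942\ldots$ be the solution in $(1,\infty)$ of
\begin{equation}\label{Kdef}
e^{-K}=1-\frac{1+\log K}{K}.
\end{equation}
There is exactly one, since the left-hand side decreases and the right-hand side increases from $0$ to $1$.

\begin{theorem}\label{thmID}
It holds that $\Delta(\mathcal I)=\Delta(\mathcal C^*)=e^{-K}=0.1433\ldots$.
\end{theorem}

\begin{remark}
Every class between $\mathcal C^*$ and $\mathcal I$ has the same value. By \cite[Lemma~1]{TDJ}, a causal CARMA kernel whose transform has poles $\alpha_j$ and zeroes $\beta_j$ is in $\mathcal I$ exactly when
\begin{equation}\label{LCM}
\sum_je^{\alpha_jt}\geq\sum_je^{\beta_jt},\qquad t\geq0.
\end{equation}
So $\Delta=e^{-K}$ for the CARMA kernels satisfying \eqref{LCM}. Ball functions satisfy \eqref{LCM}, the difference of the two sides being $t^2\hat M(t)$ for $t>0$. In view of Proposition~\ref{oneSided}, we therefore also have $\Delta=e^{-K}$ for the class of all finite convolutions of kernels of types \ref{typeA} and \ref{typeB} in Corollary~\ref{corHalf}.
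\end{remark}

\begin{example}[Four lags]
Most of the loss can be seen at four lags. For $g\in\mathcal I$, Lemma~\ref{ginibre} gives
\begin{equation*}
\rho_g(s+t)+\rho_g(s-t)\geq2\rho_g(s)\rho_g(t),
\end{equation*}
which is the analogue on $\R$ of an inequality in \cite{Price,RS}. By Lemma~\ref{targets}\ref{target2} with $n=2$, there are members of $\mathcal N$ whose autocorrelations at the lags $1$, $\sqrt2$, $\sqrt2+1$ and $\sqrt2-1$ are arbitrarily close to $1/2$, $1/2$, $0$ and $0$. If $\rho_g$ is within $\varepsilon\leq1/2$ of these four numbers, then $\varepsilon\geq(1/2-\varepsilon)^2$, that is, $\varepsilon\geq1-\sqrt3/2=0.1339\ldots$.
\end{example}

\begin{remark}
The results are worst-case statements over all orders. The targets used for Theorem~\ref{thmHalf} have very large order, and we do not determine the loss for targets of a given order. Nor do we treat multivariate equations, or criteria which may certify kernels outside $\mathcal B_m$ and $\mathcal I$, such as the condition in \cite{TC} for complex autoregressive zeroes and the invariant cone certificates of \cite{GR}.
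\end{remark}

\section{Proofs}\label{secProofs}

\begin{proof}[Proof of Proposition~\ref{oneSided}]
Put $h_0(z)\coloneqq z+\lambda+\hat\eta_-(z)$, so that $h_0(0)\geq h_\phi(0)>0$. Assume \eqref{realRoot} and let $f(s)\coloneqq\int_{(s,\infty)}e^{a(t-s)}\,\eta_-(\dd t)$. Then $(z+a)\hat f(z)=\int(e^{at}-e^{-zt})\,\eta_-(\dd t)$, which gives $h_0(z)=(z+a)(1-\hat f(z))$ and $\hat f(0)<1$. By a geometric series, $1/h_0=\hat u$ for an integrable $u\geq0$. Hence
\begin{equation*}
h_\phi(z)=(z+a)\bigl(1-\hat f(z)\bigr)\bigl(1-\hat\eta_+(z)\hat u(z)\bigr).
\end{equation*}
All three factors are positive at $0$, and so they are Bernstein functions. In particular $g_\phi\geq0$, which shows that \eqref{realRoot} is a one-sided criterion.

Conversely, let $\phi$ be covered by a one-sided criterion and put $h_\theta\coloneqq h_0-\theta\hat\eta_+$ for $\theta\in[0,1]$. If $h_\theta$ has no zeroes in $\C_+$, the criterion applies to it, and \eqref{hlower} gives $|h_\theta|\geq h_\theta(0)\geq h_\phi(0)$. Then $h_{\theta'}$ has no zeroes in $\C_+$ whenever $|\theta-\theta'|\hat\eta_+(0)<h_\phi(0)$. Starting from $\theta=1$ we reach $\theta=0$ in finitely many steps. Thus $1/h_0$ is the transform of a kernel.

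If $\eta_-=0$, take $a=\lambda$. Otherwise let $\mu_T$ be the restriction of $\eta_-$ to $(T,\infty)$ and consider the entire function $h^T\coloneqq h_0-\hat\mu_T$. For large $T$ we have $h^T(x)\to\infty$ as $x\to-\infty$, and $1/h^T=\sum_{j\geq0}\hat\mu_T^j/h_0^{j+1}$ is the transform of a finite non-negative measure. By Landau's theorem \cite[Chapter~II, Theorem~5b]{Widder}, a finite abscissa of convergence of such a transform is a singular point. If $h^T$ had no negative zero, the transform would therefore converge on all of $\R$. This would give $h^T(x)\leq h^T(0)$ for $x<0$, a contradiction. So $h^T(-a_T)=0$ for some $a_T>0$. Since $h^T(x)$ increases with $T$, the numbers $a_T$ stay bounded as $T\to\infty$. By Fatou's lemma a limit point $a'$ satisfies $\lambda+\int e^{a't}\,\eta_-(\dd t)\leq a'$. As $h_0(0)>0$, continuity yields \eqref{realRoot} for some $a\in(0,a']$.
\end{proof}

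The theorems need several auxiliary results. The first one constructs the processes which are hard to approximate.

\begin{lemma}\label{targets}
Let $\tau_1,\dots,\tau_n>0$ be linearly independent over $\mathbb Q$. Each of the following functions on $\Z^n$ is a pointwise limit of functions $\bl\mapsto\rho_g(\bl\cdot\btau)$ with $g\in\mathcal N$:
\begin{enumerate}[(i)]
\item\label{target1} $R(\bl)=r^{|l_1|+\dots+|l_n|}$, where $r\in(0,1)$;
\item\label{target2} $R(\bl)=n^{-1}\#\{j:l_j=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(\boldsymbol x)=\sum_{\bj\in\N_0^n}c_\bj\boldsymbol x^\bj$, with $c_\bj\geq0$ and $c_{\boldsymbol 0}=1$, be a ratio of real polynomials without zeroes in the closed unit polydisc. Extend $c$ by zero to $\Z^n$, and define the summable function $R_F(\bl)\coloneqq\sum_\bj c_\bj c_{\bj+\bl}/\sum_\bj c_\bj^2$. For $a>0$ and $N\in\N$ define $g$ by
\begin{equation*}
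\hat g(z)=\frac{F(E_1(z),\dots,E_n(z))}{z+a},\qquad E_j(z)\coloneqq\Bigl(1+\frac{\tau_jz}{N}\Bigr)^{-N}.
\end{equation*}
The $E_j$ are transforms of gamma densities. Hence $g\geq0$, and the rational function $\hat g$ has no zeroes or poles in $\C_+$. Also $z\hat g(z)\to F(\boldsymbol 0)=1$, so $g\in\mathcal N$. As $N\to\infty$ we have $E_j(iy)\to e^{-i\tau_jy}$, and dominated convergence in the frequency domain gives
\begin{equation*}
\rho_g(t)\to\frac{\sum_{\bj\in\Z^n}R_F(\bj)e^{-a|t-\bj\cdot\btau|}}{\sum_{\bj\in\Z^n}R_F(\bj)e^{-a|\bj\cdot\btau|}}.
\end{equation*}
For $t=\bl\cdot\btau$ this tends to $R_F(\bl)$ as $a\to\infty$, by linear independence. Taking $F(\boldsymbol x)=\prod_j(1-rx_j)^{-1}$ proves \ref{target1}. For \ref{target2} take
\begin{equation*}
F(\boldsymbol x)=\frac{1-\frac rn(x_1+\dots+x_n)}{\prod_j(1-rx_j)}=\frac1n\sum_{j=1}^n\prod_{i\neq j}\frac1{1-rx_i}.
\end{equation*}
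Its coefficient array is proportional to $v_1+\dots+v_n$, where the unit vector $v_j\in\ell^2(\Z^n)$ is the tensor product of $\delta_0$ in coordinate $j$ and $\sqrt{1-r^2}\,(r^l)_{l\geq0}$ in the other coordinates. The inner product of $v_i$ with $v_j(\,\cdot+\bl)$ equals $r^{|l_1|+\dots+|l_n|}\mathbf 1_{\{l_j=0\}}$ if $i=j$, and it lies in $[0,1-r^2]$ if $i\neq j$. Let $r\to1$.
\end{proof}

By an \emph{exponent} we mean a function
\begin{equation*}
\Psi(y)=\kappa+by^2+\int_0^\infty(1-\cos(ty))\,\nu(\dd t),\qquad y\in\R,
\end{equation*}
with $\kappa,b\geq0$, $\nu\geq0$ and $\int(1\wedge t^2)\,\nu(\dd t)<\infty$. Then $e^{-\Psi}$ is the Fourier transform of a symmetric sub-probability measure. If $e^{-\Psi}$ is integrable, $\sigma_\Psi$ denotes the probability measure with density proportional to it. By the L\'evy--Khintchine formula, $\sigma_g$ is of this form for every $g\in\mathcal I$. Let $\mathcal P$ be the set of Fourier transforms of finite, symmetric, non-negative measures, and write $\sigma[F]\coloneqq\int F\,\dd\sigma$. The next lemma is Ginibre's inequality \cite{Ginibre}; we repeat his argument in the present non-compact setting.

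\begin{lemma}\label{ginibre}
Let $\Psi$ be an exponent with $e^{-\Psi}$ integrable. For $F,G\in\mathcal P$ it holds that $\sigma_\Psi[F]\geq0$ and $\sigma_\Psi[FG]\geq\sigma_\Psi[F]\,\sigma_\Psi[G]$.
\end{lemma}

\begin{proof}
It suffices to treat $F(y)=\cos(ty)$ and $G(y)=\cos(t'y)$. The first claim follows by Fourier inversion. The covariance is half the integral of $(F(y)-F(y'))(G(y)-G(y'))$ against $\sigma_\Psi\times\sigma_\Psi$. With $y=u+v$ and $y'=u-v$ it becomes a positive multiple of
\begin{equation*}
\iint w(u)w(v)\Theta(u,v)\,\dd u\,\dd v,\qquad\Theta(u,v)\coloneqq e^{-\Psi(u+v)-\Psi(u-v)},
\end{equation*}
where $w(u)=\sin(tu)\sin(t'u)$. If $\nu$ is finite, $\Theta(u,v)$ is a positive multiple of
\begin{equation*}
e^{-2bu^2}e^{-2bv^2}\exp\Bigl(2\int\cos(su)\cos(sv)\,\nu(\dd s)\Bigr),
\end{equation*}
which is positive semidefinite by Schur's product theorem. In general $\Theta$ is a pointwise limit of such functions. Being also continuous and integrable, it makes the double integral non-negative.
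\end{proof}

We next dominate the spectral measure of any $g\in\mathcal B_m$ by a mixture of measures $\sigma_\Psi$ which has only $m+1$ parameters. A \emph{box} is a product of intervals, possibly degenerate.

\begin{lemma}\label{mixture}
Let $g\in\mathcal B_m$. There are exponents $\Psi_0,\dots,\Psi_m$, a box $\Omega\subseteq[0,\infty)^{m+1}$ and a product $w$ of $\sigma$-finite measures, carried by $\Omega$, with the following properties. Put $\Psi_\bs\coloneqq\sum_js_j\Psi_j$ and $Z(\bs)\coloneqq\int_\R e^{-\Psi_\bs(y)}\,\dd y$. Then $Z$ is finite on $\Omega$, $\Pi(\dd\bs)\coloneqq Z(\bs)\,w(\dd\bs)$ is a probability measure, and
\begin{align}
\sigma_g&\leq C\int_\Omega\sigma_{\Psi_\bs}\,\Pi(\dd\bs),\qquad C\coloneqq e\,4^mm^4,\label{dominate}\\
\int_\Omega\frac{Z(\theta\bs)}{Z(\bs)}\,\Pi(\dd\bs)&\leq\theta^{-4m-1},\qquad\theta\in(0,1].\label{growth}
\end{align}
\end{lemma}

\begin{proof}
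Let $B$ and $\psi_j$ be as in \eqref{Bm}. Take the exponents $\Psi_0(y)\coloneqq y^2$ and $\Psi_j(y)\coloneqq\Re\sqrt{\psi_j(iy)}$ for $j\geq1$. Since $\Re\psi_j(iy)>0$, we have $\Psi_j(y)^4\leq|\psi_j(iy)|^2\leq4\Psi_j(y)^4$. With $w_j(\dd s)\coloneqq s^3\,\dd s/6$ on $(0,\infty)$,
\begin{equation*}
W\coloneqq\prod_{j=1}^m\Psi_j^{-4}=\prod_{j=1}^m\int e^{-s\Psi_j}\,w_j(\dd s)\in\mathcal P.
\end{equation*}

To handle $B$, observe that
\begin{equation*}
\frac{\partial^2}{\partial s^2}\log\Bigl(1+\frac{y^2}{s^2}\Bigr)=\frac2{s^2}\,\frac{\partial}{\partial y}\frac{y^3}{s^2+y^2}.
\end{equation*}
The integral of the left-hand side against $(s-a)_+\,\dd s$ is $\log(1+y^2/a^2)$. Hence, with $M$ from \eqref{Mdef},
\begin{equation*}
\frac{|B(iy)|^2}{B(0)^2}=e^{-A(y)-yA'(y)},\qquad A(y)\coloneqq\int_0^\infty\frac{y^2}{s^2+y^2}\,\frac{2M(s)}{s^2}\,\dd s.
\end{equation*}
Here $M$ vanishes near $0$ and $0\leq M(s)\leq ps$, so $A$ is finite and $0\leq yA'(y)\leq2p$. Moreover, $A$ is a Bernstein function of $y^2$, and thus $e^{-A(y)}=\int e^{-sy^2}\,w_0(\dd s)$ for a probability measure $w_0$ on $[0,\infty)$. From \eqref{Bm} we get
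\begin{equation}\label{sandwich}
m^{-2}4^{-m}e^{-A(y)-yA'(y)}W(y)\leq\frac{|\hat g(iy)|^2}{B(0)^2}\leq m^2e^{-A(y)}W(y).
\end{equation}
In particular $Z_*\coloneqq\int e^{-A}W\,\dd y$ is finite.

If $F\in\mathcal P$ is the Fourier transform of $\mu$, then
\begin{equation}\label{gauss}
\sqrt s\int_\R e^{-sy^2}F(y)\,\dd y=\sqrt\pi\int_\R e^{-t^2/(4s)}\,\mu(\dd t)\quad\text{is non-decreasing in }s>0.
\end{equation}
Differentiating this with $F=W$ gives $\int2sy^2e^{-sy^2}W\,\dd y\leq\int e^{-sy^2}W\,\dd y$, which holds trivially for $s=0$ as well. Integration against $w_0$ yields $\int yA'e^{-A}W\,\dd y\leq Z_*$. By Jensen's inequality,
\begin{equation}\label{jensen}
\int_\R e^{-A(y)-yA'(y)}W(y)\,\dd y\geq e^{-1}Z_*,
\end{equation}
whatever the order of $B$.

Put $w\coloneqq Z_*^{-1}w_0\times\dots\times w_m$. Then $\Pi$ is a probability measure, and the mixture in \eqref{dominate} has density $e^{-A}W/Z_*$. So \eqref{dominate} follows from \eqref{sandwich} and \eqref{jensen}. If $w_0(\{0\})=0$, take $\Omega=(0,\infty)^{m+1}$, where $Z$ is clearly finite. Otherwise take $\Omega=[0,\infty)\times(0,\infty)^m$, where $Z$ is finite because it is non-increasing and finite $w$-almost everywhere. Finally, \eqref{gauss} gives $Z(\theta\bs)\leq\theta^{-1/2}Z(s_0,\theta s_1,\dots,\theta s_m)$. By scaling, the $w$-integral of the right-hand side is $\theta^{-4m-1/2}$, and \eqref{growth} follows.
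\end{proof}

The following lemma concerns a single exponent. Its proof is a packing argument of the kind used for large spectra and Bohr sets in additive combinatorics \cite[Chapter~4]{TV}.

\begin{lemma}\label{packing}
Let $\Psi$ be an exponent, $Z_\theta\coloneqq\int e^{-\theta\Psi}\,\dd y$ and $\varepsilon\in(0,1/2)$. Suppose that $Z_1<\infty$, that $Z_{1/2}\leq c_1Z_1$, and that $Z_\theta\leq c_2Z_1$ for $\theta=\varepsilon^2/(16c_1)$. Let $\rho$ be the characteristic function of $\sigma_\Psi$. If $t_1,\dots,t_N$ satisfy $\rho(t_i)\geq\varepsilon$ for all $i$ and $\rho(t_i-t_j)<1-\varepsilon$ for $i\neq j$, then $N\leq4c_2/\varepsilon$.
\end{lemma}

\begin{proof}
Let $p_\theta$ be the sub-probability density with Fourier transform $e^{-\theta\Psi}$, and define $p_1$ likewise. Then $p_\theta\leq Z_\theta/(2\pi)$ and $\rho=2\pi p_1/Z_1$. The function $d(t)\coloneqq(2-2\rho(t))^{1/2}$ is the norm of $y\mapsto e^{ity}-1$ in $L^2(\sigma_\Psi)$. It is therefore even and subadditive, and $|\rho(t+u)-\rho(t)|\leq d(u)$. Set $D\coloneqq\{d\leq\varepsilon/2\}=\{\rho\geq1-\varepsilon^2/8\}$. The sets $t_i+D$ are disjoint, since an overlap would give $\rho(t_i-t_j)\geq1-\varepsilon^2/2$. On each of them $\rho\geq\varepsilon/2$. Consequently,
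\begin{equation}\label{volume}
N\operatorname{Leb}(D)\,\varepsilon/2\leq\int_\R\rho(t)\,\dd t\leq2\pi/Z_1.
\end{equation}
Since $x\leq e^{x/2}$, we have $\sigma_\Psi[\Psi]\leq Z_{1/2}/Z_1\leq c_1$, and so
\begin{equation*}
1-\frac{\varepsilon^2}{16}\leq\sigma_\Psi[e^{-\theta\Psi}]=\int_\R\rho(t)p_\theta(t)\,\dd t\leq1-\frac{\varepsilon^2}8+\frac{\varepsilon^2}8\int_Dp_\theta(t)\,\dd t.
\end{equation*}
Thus $\int_Dp_\theta\geq1/2$, which forces $\operatorname{Leb}(D)\geq\pi/Z_\theta$. Insert this in \eqref{volume}.
\end{proof}

The last lemma reduces a mixture to boundedly many exponents. A function $Z\geq0$ is \emph{log-supermodular} if $Z(\bs\vee\bs')Z(\bs\wedge\bs')\geq Z(\bs)Z(\bs')$. We use the FKG inequality in the form given in \cite{KR}: if a probability measure on $\R^d$ has a log-supermodular density with respect to a product of $\sigma$-finite measures, then any two increasing events are non-negatively correlated, and so are any two decreasing events. Write $\osc_HF\coloneqq\sup_HF-\inf_HF$.

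\begin{lemma}\label{partition}
Let $\Pi$ be a probability measure on a box $\Omega\subseteq\R^d$ with a log-supermodular density with respect to a product of $\sigma$-finite measures. For each $l\in\N_0$ there is a partition of $\Omega$ into at most $3^{dl}$ boxes $H$ such that
\begin{equation*}
\sum_H\Pi(H)\osc_HF\leq(1-2^{-d})^l
\end{equation*}
for every coordinatewise non-decreasing $F\colon\Omega\to[0,1]$.
\end{lemma}

\begin{proof}
Let $H$ be a box with $\Pi(H)>0$, and let $\bc\in H$ be a vector of medians of the coordinates under $\Pi(\,\cdot\mid H)$. Split $H$ into at most $3^d$ boxes $H'$ according to whether $s_j<c_j$, $s_j=c_j$ or $s_j>c_j$. Restriction to $H$ preserves log-supermodularity. By the FKG inequality, each of $H^+\coloneqq\{\bs\in H:\bs\geq\bc\}$ and $H^-\coloneqq\{\bs\in H:\bs\leq\bc\}$ thus has mass at least $2^{-d}\Pi(H)$. Monotonicity gives
\begin{equation*}
\osc_{H'}F\leq\osc_HF-\bigl(F(\bc)-\inf_HF\bigr)\mathbf 1_{\{H'\subseteq H^+\}}-\bigl(\sup_HF-F(\bc)\bigr)\mathbf 1_{\{H'\subseteq H^-\}}.
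\end{equation*}
Hence $\sum_{H'}\Pi(H')\osc_{H'}F\leq(1-2^{-d})\Pi(H)\osc_HF$. The splitting does not depend on $F$. Repeat it $l$ times starting from $\Omega$, leaving boxes of mass zero as they are.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmRamsey}]
With $C$ from \eqref{dominate}, choose $\varepsilon\in(0,1/2)$ such that $\sqrt{5C\varepsilon}+2Ck^2\varepsilon+\varepsilon\leq\delta$, and set
\begin{equation*}
c_1\coloneqq2^{4m+1}/\varepsilon,\qquad\theta\coloneqq\varepsilon^2/(16c_1),\qquad c_2\coloneqq\theta^{-4m-1}/\varepsilon.
\end{equation*}
Fix an integer $N>1+4c_2/\varepsilon$, so that in particular $1/N\leq\varepsilon$. Fix $l$ with $(1-2^{-m-1})^l\leq\varepsilon$ and put $N_0\coloneqq3^{(m+1)l}$. By Ramsey's theorem there is an $n$ such that every coloring of the pairs from $\{1,\dots,n\}$ with $3^{N_0}$ colors has a monochromatic subset of size $N$. This $n$ depends only on $m$, $k$ and $\delta$.

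Let $g\in\mathcal B_m$ and $t_1,\dots,t_n\in\R$. Apply Lemma~\ref{mixture}, and let $\rho_\bs$ be the characteristic function of $\sigma_{\Psi_\bs}$. For $\bs,\bs'\in\Omega$ put $\boldsymbol u\coloneqq\bs\wedge\bs'$. Lemma~\ref{ginibre} for the exponent $\Psi_{\boldsymbol u}$, with $F=e^{-\Psi_{\bs-\boldsymbol u}}$ and $G=e^{-\Psi_{\bs'-\boldsymbol u}}$, shows that $Z$ is log-supermodular on $\Omega$. With the same $F$ and $G(y)=\cos(ty)$ it gives $\rho_\bs(t)\geq\rho_{\boldsymbol u}(t)\geq0$. So $\bs\mapsto\rho_\bs(t)$ is non-decreasing with values in $[0,1]$. By Lemma~\ref{partition}, there is a partition of $\Omega$ into at most $N_0$ boxes with
\begin{equation}\label{smallOsc}
\sum_H\Pi(H)\osc_{\bs\in H}\rho_\bs(t)\leq\varepsilon\qquad\text{for all }t\in\R.
\end{equation}

Call $\bs\in\Omega$ \emph{good} if $Z(\bs/2)\leq c_1Z(\bs)$ and $Z(\theta\bs)\leq c_2Z(\bs)$. By \eqref{growth} and Markov's inequality, the boxes without a good point have total mass at most $2\varepsilon$. In every other box $H$ select a good point $\bs_H$. Color the pair $\{i,j\}$ by recording, for each such $H$, which of the intervals
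\begin{equation*}
[0,\varepsilon),\qquad[\varepsilon,1-\varepsilon),\qquad[1-\varepsilon,1]
\end{equation*}
contains $\rho_{\bs_H}(t_i-t_j)$. Let $I$ be a monochromatic set of size $N$. Its color assigns the middle interval to no box. Indeed, otherwise we could fix $i_0\in I$, and the $N-1$ points $t_i-t_{i_0}$, $i\in I\setminus\{i_0\}$, would contradict Lemma~\ref{packing}. Let $E$ be the union of the boxes which are assigned the last interval. By \eqref{smallOsc}, all distinct $i,j\in I$ satisfy
\begin{equation}\label{dichotomy}
\int_E\bigl(1-\rho_\bs(t_i-t_j)\bigr)\,\Pi(\dd\bs)\leq2\varepsilon\qquad\text{and}\qquad\int_{\Omega\setminus E}\rho_\bs(t_i-t_j)\,\Pi(\dd\bs)\leq4\varepsilon.
\end{equation}

By \eqref{dominate} and the Radon--Nikodym theorem, $\sigma_g=\sigma'+\sigma''$ for non-negative measures with $\sigma'\leq C\int_E\sigma_{\Psi_\bs}\,\Pi(\dd\bs)$ and $\sigma''\leq C\int_{\Omega\setminus E}\sigma_{\Psi_\bs}\,\Pi(\dd\bs)$. Put $\chi(y)\coloneqq N^{-1}\sum_{j\in I}e^{it_jy}$. The second bound in \eqref{dichotomy} gives $\sigma''[|\chi|^2]\leq C(1/N+4\varepsilon)\leq5C\varepsilon$. Hence, by the Cauchy--Schwarz inequality,
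\begin{equation}\label{first}
\min_i\rho_g(t_i)\leq\sigma_g[\Re\chi]\leq\sigma'(\R)+\sqrt{5C\varepsilon}.
\end{equation}
Since $1-\cos(kx)\leq k^2(1-\cos x)$, we also have
\begin{equation*}
1-|\chi(ky)|^2\leq\frac{k^2}{N^2}\sum_{i,j\in I}\bigl(1-\cos((t_i-t_j)y)\bigr).
\end{equation*}
The first bound in \eqref{dichotomy} therefore yields
\begin{equation}\label{second}
\sigma'(\R)-2Ck^2\varepsilon\leq\int_\R|\chi(ky)|^2\,\sigma_g(\dd y)\leq\frac1N+\max_{i\neq j}\rho_g\bigl(k(t_i-t_j)\bigr).
\end{equation}
Combining \eqref{first} and \eqref{second} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmHalf}]
Let $\delta\in(0,1/5)$ and $r\coloneqq1-\delta$. Choose $k$ with $r^{2k}\leq\delta$, and then $n$ as in Theorem~\ref{thmRamsey}. By Lemma~\ref{targets}\ref{target1} there are $g_0\in\mathcal N$ and $\tau_1,\dots,\tau_n$ with $\rho_{g_0}(\tau_i)\geq1-2\delta$ for all $i$ and $\rho_{g_0}(k(\tau_i-\tau_j))\leq2\delta$ for $i\neq j$. Suppose that $g\in\mathcal B_m$ and $|\rho_g-\rho_{g_0}|\leq\varepsilon$ at these finitely many lags. Theorem~\ref{thmRamsey} gives $2\delta+\varepsilon\geq1-3\delta-\varepsilon$, that is, $\varepsilon\geq(1-5\delta)/2$. Thus $\Delta(\mathcal B_m)\geq1/2$.

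For the upper bound let $a>b>0$ and $\hat g(z)=(z+\sqrt{ab})/((z+a)(z+b))$. The zero lies between the poles, so $g\in\mathcal C$ by \cite[Example~3.3]{NR}. As $|\hat g(iy)|^2$ is proportional to $a/(a^2+y^2)+b/(b^2+y^2)$, we have $\rho_g(t)=(e^{-a|t|}+e^{-b|t|})/2$. Given $g_0\in\mathcal N$ and $T,\delta>0$, pick $t_0\in(0,T)$ with $\rho_{g_0}\geq1/2$ on $[0,t_0]$. For large $a$ and small $b$ we have $\rho_g\geq1/2-\delta$ on $[0,T]$ and $\rho_g\leq1/2+\delta$ on $[t_0,T]$. Since both functions take values in $[0,1]$, it follows that $|\rho_g-\rho_{g_0}|\leq1/2+\delta$ on $[-T,T]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corHalf}]
Kernels of type~\ref{typeA} are in $\mathcal B_3$ by Proposition~\ref{oneSided}, and those of type~\ref{typeB} are in $\mathcal B_1$. For type~\ref{typeC} consider the Bernstein function $\psi(z)\coloneqq z+h_\phi(0)+\int(1-e^{-zt})\,\eta_+(\dd t)$. On $\C_+$,
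\begin{equation*}
|\psi(z)-h_\phi(z)|=\Bigl|\int(1-e^{-zt})\,\eta_-(\dd t)\Bigr|\leq2mh_\phi(0).
\end{equation*}
Both $|\psi|$ and, by \eqref{hlower}, $|h_\phi|$ are at least $h_\phi(0)$. So each is at most $2m+1$ times the other, and $g_\phi\in\mathcal B_{2m+1}$. Multiplying the bounds \eqref{Bm} gives $\mathcal C\subseteq\mathcal K\subseteq\mathcal B_{(2m+1)^m}$, and Theorem~\ref{thmHalf} applies.
\end{proof}

Since $\mathcal C^*\subseteq\mathcal I$, Theorem~\ref{thmID} amounts to the two inequalities $\Delta(\mathcal I)\geq e^{-K}$ and $\Delta(\mathcal C^*)\leq e^{-K}$.

\begin{proof}[Proof of Theorem~\ref{thmID}, lower bound]
Let $\varepsilon>\Delta(\mathcal I)$, $\delta>0$ and $1\leq k<n$. Let $Y_1,\dots,Y_n$ be independent integer-valued variables with characteristic function $x\mapsto e^{-\beta(1-\cos x)}$, where $\beta$ is so large that $\mathbb P(Y_1=0)\leq\delta$. Choose $J$ with $\mathbb P(\max_j|Y_j|>J)\leq\delta$. Let $\btau$ and $R$ be as in Lemma~\ref{targets}\ref{target2}. By that lemma and the definition of $\Delta$, there is a $g\in\mathcal I$ with
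\begin{equation}\label{close}
|\rho_g(\bl\cdot\btau)-R(\bl)|\leq\varepsilon\qquad\text{whenever }\max_j|l_j|\leq J.
\end{equation}
Write $\sigma_g=\sigma_\Psi$. For $S\subseteq\{1,\dots,n\}$ put $\Phi_S(y)\coloneqq\beta\sum_{j\in S}(1-\cos(\tau_jy))$ and
\begin{equation*}
V(S)\coloneqq\sigma_\Psi[e^{-\Phi_S}]=\mathbb E\Bigl[\rho_g\Bigl(\sum_{j\in S}Y_j\tau_j\Bigr)\Bigr].
\end{equation*}
By \eqref{close}, $V(S)$ is within $\varepsilon+\delta$ of $1-\mathbb P(Y_1\neq0)|S|/n$.

Lemma~\ref{ginibre} for the exponent $\Psi+\Phi_S$ shows that
\begin{equation*}
V(S\cup\{i,j\})\,V(S)\geq V(S\cup\{i\})\,V(S\cup\{j\})
\end{equation*}
for distinct $i,j\notin S$. We now average as in the proof of Han's inequality \cite{Han}. Let $v(l)$ be the mean of $\log V(S)$ over the sets of size $l$. Then $v(0)=0$ and $v(l+2)+v(l)\geq2v(l+1)$, whence $v(k)\leq(k/n)v(n)$. So some $S$ of size $k$ satisfies $V(S)\leq V(\{1,\dots,n\})^{k/n}$, and
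\begin{equation*}
1-k/n-\varepsilon-\delta\leq(\varepsilon+2\delta)^{k/n}.
\end{equation*}
Let $\delta\to0$ and $k/n\to u\coloneqq(\log K)/K$. By \eqref{Kdef},
\begin{equation*}
\varepsilon+\varepsilon^u\geq1-u=e^{-K}+1/K=e^{-K}+(e^{-K})^u,
\end{equation*}
and therefore $\varepsilon\geq e^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmID}, upper bound]
Let $\mathcal S$ be the weak closure of $\{\sigma_g:g\in\mathcal C^*\}$ among the probability measures on $\R$. It is invariant under dilations, since $\mathcal C$ is invariant under a change of time scale. Given $g_0\in\mathcal N$, we show in three steps that $\mathcal S$ contains the compound Poisson law with characteristic function $\exp(-K(1-\rho_{g_0}))$.

\emph{Step 1.} We claim that $\sigma_\Psi\in\mathcal S$ if $\Psi(y)=by^2+\sum_jc_j(1-\cos(t_jy))$ is a finite sum with $b,c_j,t_j>0$. Put
\begin{equation*}
\psi_N(z)\coloneqq1+z\sqrt{b/N}+\frac1{2N}\sum_jc_j\bigl(1-(1+t_jz/N)^{-N}\bigr).
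\end{equation*}
This function is rational, $\Re\psi_N\geq1$ on $\C_+$, and $\sqrt{N/b}\,\psi_N=h_\phi$ for a $\phi$ satisfying \eqref{NRcond}. Hence $\psi_N^{-N}$ is a multiple of the transform of a member of $\mathcal C^*$. For fixed $y$ we have $|\psi_N(iy)|^2=1+\Psi(y)/N+o(1/N)$, so $|\psi_N(iy)|^{-2N}\to e^{-\Psi(y)}$. The claim follows by dominated convergence, because
\begin{equation*}
|\psi_N(iy)|^{2N}\geq1+N(\Im\psi_N(iy))^2\geq1+\Bigl(\sqrt b\,|y|-\sum_jc_j\Bigr)_+^2.
\end{equation*}

\emph{Step 2.} Let $\xi_1,\dots,\xi_J\in\mathbb Q$ and $c>0$, and let $Y_1,\dots,Y_J$ be independent with $\mathbb P(Y_j=n)$ proportional to $e^{-cn^2}$, $n\in\Z$. We claim that the law of $\sum_j\xi_jY_j$ is in $\mathcal S$. After a dilation the $\xi_j$ are integers. Let $\mathbb T\coloneqq\R/2\pi\Z$, $q\in\N$ and $b,\beta>0$, and define on $\R\times\mathbb T^J$
\begin{align*}
U(y,\bth)&\coloneqq by^2+\frac{cq^2}{2\pi^2}\sum_{j=1}^J(1-\cos\theta_j),\\
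U_0(y,\bth)&\coloneqq1-\cos\Bigl(\frac{2\pi y}q-\bxi\cdot\bth\Bigr)+\sum_{j=1}^J(1-\cos(q\theta_j)).
\end{align*}
Step 1 applies to $\Psi(y)=(U+\beta U_0)(y,Ny,N^2y,\dots,N^Jy)$. As $N\to\infty$, $\sigma_\Psi$ converges weakly to the $y$-marginal of the law with density proportional to $e^{-U-\beta U_0}$. To see this, approximate the continuous periodic function $e^{by^2-U-\beta U_0}$ uniformly by trigonometric polynomials. By the Riemann--Lebesgue lemma, only the terms which do not involve $\bth$ survive in the limit. So this marginal is in $\mathcal S$.

The function $U_0\geq0$ vanishes exactly on
\begin{equation*}
\Gamma\coloneqq\bigl\{(\bxi\cdot\bn+ql,\,2\pi\bn/q):l\in\Z,\ \bn\in\Z^J,\ -q/2<n_j\leq q/2\bigr\}.
\end{equation*}
This is a discrete subgroup with compact quotient, and $U_0$ is invariant under it. On the quotient, the normalized measure $e^{-\beta U_0}$ tends to the point mass at $0$ as $\beta\to\infty$. Test it against the sum of the $\Gamma$-translates of $\varphi(y)e^{-U}$, for bounded continuous $\varphi$. It follows that $\mathcal S$ contains the law of $\bxi\cdot\bn+ql$ under weights proportional to
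\begin{equation*}
\exp\Bigl(-b(\bxi\cdot\bn+ql)^2-\frac{cq^2}{\pi^2}\sum_{j=1}^J\sin^2\frac{\pi n_j}q\Bigr).
\end{equation*}
Now let $q\to\infty$. The term $(q/\pi)^2\sin^2(\pi n_j/q)$ tends to $n_j^2$ and is at least $4n_j^2/\pi^2$. The sum over $l$ of $e^{-b(\bxi\cdot\bn+ql)^2}$ is at most $\sum_{x\in\Z}e^{-bx^2}$, and for fixed $\bn$ the part with $l\neq0$ tends to zero. By dominated convergence we obtain the law of $\bxi\cdot\bn$ under the weights $\exp(-b(\bxi\cdot\bn)^2-c\sum_jn_j^2)$ on $\Z^J$. Letting $b\to0$ proves the claim.

\emph{Step 3.} We pass from discrete Gaussian to compound Poisson laws as in \cite[Section~3]{Price}. Take $\zeta_1,\dots,\zeta_d\in\mathbb Q$ and a multiple $J$ of $d$. Let $\xi_1,\dots,\xi_J$ list each $\zeta_i$ exactly $J/d$ times, and set $e^{-c}=K/(2J)$. As $J\to\infty$, the characteristic function of $\sum_j\xi_jY_j$ is
\begin{equation*}
\prod_{j=1}^J\Bigl(1-\frac KJ\bigl(1-\cos(\xi_jt)\bigr)+O(J^{-2})\Bigr)\to\exp\Bigl(-\frac Kd\sum_{i=1}^d\bigl(1-\cos(\zeta_it)\bigr)\Bigr).
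\end{equation*}
Since $\sigma_{g_0}$ is a weak limit of measures $d^{-1}\sum_i\delta_{\zeta_i}$, the law with characteristic function $\exp(-K(1-\rho_{g_0}))$ belongs to $\mathcal S$.

Weak convergence implies locally uniform convergence of characteristic functions. So $\exp(-K(1-\rho_{g_0}))$ is a locally uniform limit of functions $\rho_g$ with $g\in\mathcal C^*$, and
\begin{equation*}
\Delta(\mathcal C^*)\leq\max_{0\leq x\leq1}|e^{-Kx}-(1-x)|.
\end{equation*}
The function $e^{-Kx}-(1-x)$ is convex and takes the values $0$ and $e^{-K}$ at the endpoints. Its minimum is attained at $x=(\log K)/K$ and equals $-e^{-K}$ by \eqref{Kdef}. Hence $\Delta(\mathcal C^*)\leq e^{-K}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ball} Ball, K. (1994). Completely monotonic rational functions and Hall's marriage theorem. \emph{J. Combin. Theory Ser. B} 61, 118--124.

\bibitem{BNS} Barndorff-Nielsen, O. E. and N. Shephard (2001). Non-Gaussian Ornstein--Uhlenbeck-based models and some of their uses in financial economics. \emph{J. R. Stat. Soc. Ser. B} 63, 167--241.

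\bibitem{BNPR} Basse-O'Connor, A., M. S. Nielsen, J. Pedersen, and V. Rohde (2019). Multivariate stochastic delay differential equations and CAR representations of CARMA processes. \emph{Stochastic Process. Appl.} 129, 4119--4143.

\bibitem{BK} Benth, F. E. and S. Karbach (2022). Multivariate continuous-time autoregressive moving-average processes on cones. arXiv:2206.08782.

\bibitem{BB} Berezansky, L. and E. Braverman (2003). Oscillation for equations with positive and negative coefficients and with distributed delay I: General results. \emph{Electron. J. Differential Equations} 2003(12), 1--21.

\bibitem{Ginibre} Ginibre, J. (1970). General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.} 16, 310--328.

\bibitem{GR} Grussler, C. and A. Rantzer (2019). On second-order cone positive systems. arXiv:1906.06139.

\bibitem{Han} Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control} 36, 133--156.

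\bibitem{KR} Karlin, S. and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.} 10, 467--498.

\bibitem{NR} Nielsen, M. S. and V. Rohde (2020). On non-negative solutions of SDDEs with an application to CARMA processes. arXiv:2010.08284.

\bibitem{Price} Price, T. M. (2016). An inequality for the heat kernel on an Abelian Cayley graph. arXiv:1612.07306.

\bibitem{RS} Regev, O. and N. Stephens-Davidowitz (2015). An inequality for Gaussians on lattices. arXiv:1502.04796.

\bibitem{SM} Sabatulina, T. and V. Malygina (2014). On positiveness of the fundamental solution for a linear autonomous differential equation with distributed delay. \emph{Electron. J. Qual. Theory Differ. Equ.} 2014(61), 1--16.

\bibitem{SSV} Schilling, R. L., R. Song, and Z. Vondra\v{c}ek (2012). \emph{Bernstein Functions: Theory and Applications} (2nd ed.). De Gruyter.

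\bibitem{TDJ} Taghavian, H., R. Drummond, and M. Johansson (2023). Logarithmically completely monotonic rational functions. arXiv:2302.08773.

\bibitem{TV} Tao, T. and V. Vu (2006). \emph{Additive Combinatorics}. Cambridge University Press.

\bibitem{TC} Tsai, H. and K. S. Chan (2005). A note on non-negative continuous time processes. \emph{J. R. Stat. Soc. Ser. B} 67, 589--597.

\bibitem{Widder} Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\end{thebibliography}

\end{document}
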